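# Limits of Safe Value Functions with Finitely Many Inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A large enough penalty on failure is known to make discounted optimal controllers safe, provided that unviable states fail within a uniformly bounded time. We ask what remains without this bound, for deterministic discrete-time systems with finitely many inputs.

First, the bound is necessary. Take continuous dynamics, a bounded operating region, and no periodic trajectory grazing the failure set. Then every polynomial reward admits a safe penalty only if the time-to-failure after leaving the viability kernel is bounded.

Second, the loss of safety can be almost total. Consider any unstable system $x_{t+1}=\beta x_t-u_t$ whose viability kernel is an interval at positive distance from failure. Let the discount factor be $\gamma>1/\beta$, and let the reward increase toward an edge of the kernel and be largest there. For every penalty, all optimal controllers fail from an open dense set of viable states. For almost every small perturbation of the reward, they fail from almost every viable state.

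Third, under an arithmetic condition that includes integer data, no perturbation is needed and we obtain sharp rates. A penalty $p$ gives a mean lifetime of order $p^s$, where $s=\ln\beta/\ln(1/\gamma)$. Some multiple of a nondecreasing penalty schedule $p_t$ avoids almost sure failure if, and only if, $\sum_tp_t^{-s}<\infty$.

## I. Introduction

Penalizing failure is the simplest way to pass a safety requirement to a reinforcement learning algorithm. Massiani, Heim, Solowjow, and Trimpe [1] justified this practice. They proved that every penalty above a finite threshold induces a *safe value function* (SVF), whose optimal controllers never fail from a viable state. Their theorem assumes a uniform bound on the time-to-failure outside the viability kernel. Many Lipschitz models violate this bound, including the walking model in [1, Appendix B], and the extension to such models is left open there.

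We show that the theorem has essentially no room for improvement when the input set is finite. Consider
$$x_{t+1}=2x_t-u_t,\qquad u_t\in\{-1,0,1\},\qquad r(x,u)=x,\qquad\text{failure when }|x|\ge2. \tag{1}$$
Every state in $[-1,1]$ can be kept safe forever. Yet, for every discount factor and every penalty, every optimal controller fails from almost every state of this interval.

The local cause is simple. With finitely many inputs, a controller cannot stop exactly at the edge of the kernel. If its preferred input overshoots the edge slightly, it must choose between a fixed loss now and a penalty far in the future, and it chooses the penalty. This explains only a small set of bad states, which shrinks as the penalty grows. The difficulty is to prove that almost all optimal trajectories reach such states, although the controller has perfect foresight and is in general not known explicitly.

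### A. Related Work

The closest results are [1, Theorem 2] and the penalty bound of Thomas, Luo, and Ma [2]. Both assume a bounded time-to-failure, and both prove sufficiency only. With entropy regularization, no finite penalty is exact even on finite state spaces, because optimal policies have full support [3]. Our controllers are deterministic and exactly optimal.

Theiler and Kantaros [4] recently proved that a safety certificate obtained from a stationary contraction cannot be both sound on every system and strictly negative at a safe state. Their argument uses uncontrolled chains that fail arbitrarily late. We share the observation that discounting hides late failures, but study optimal controllers of one fixed system from typical viable states. Rao et al. [5] avoid penalties by coupling two value functions, an approach that our results do not concern.

Quantized feedback of unstable systems is known to produce chaos [6]. Safe input sequences of our scalar systems are expansions of the state in base $\beta$, which have been optimized for other criteria [7], [8]. For a *given* expanding map, escape rates through small holes [9] and summability criteria for shrinking targets [10] are classical. Our third theorem has the same form, but no regularity of the optimal closed loop is available to us.

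The proofs borrow three ideas. Lemma 2 uses a perturbed maximization in the manner of Ekeland [11]. Breaking ties by a random objective comes from the isolation lemma [12] and from generic uniqueness and finiteness of minimizing measures [13], [14]. The count at the end of Appendix A follows the principle, developed by Buzzi [15], that constraints of small entropy can be neglected.

### B. Outline

Sections II and III give the setting and the problem. Section IV contains the three theorems. Section V draws consequences for penalty design, and Section VI discusses what remains open. The two longer proofs are in the Appendix.

## II. Preliminaries and Notations

### A. Dynamics and Viability

Consider $x_{t+1}=f(x_t,u_t)$, where $\mathcal U$ is finite and $f:\mathbb R^d\times\mathcal U\to\mathbb R^d$ is continuous. The failure set $\mathcal X_F$ is closed and has bounded complement.

Given a state $x_0=x$ and a sequence $\mathbf u\in\mathcal U^{\mathbb N}$, the episode ends at the time-to-failure $T(x,\mathbf u)=\inf\{t:x_t\in\mathcal X_F\}$. The sequence is *safe* from $x$ if $T=\infty$. The viability kernel $\mathcal X_V$ is the set of states that have a safe sequence. The *exit time* is $T_e=\inf\{t:x_t\notin\mathcal X_V\}\le T$.

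### B. Returns and Penalties

Let $\gamma\in(0,1)$. Let the reward $r$ be measurable and bounded outside $\mathcal X_F$, and set $R=\sup_{x\notin\mathcal X_F,u}|r(x,u)|/(1-\gamma)$. For a penalty $p\ge0$, define
$$G(x,\mathbf u)=\sum_{t<T}\gamma^tr(x_t,u_t),\qquad V_p(x)=\max_{\mathbf u}\big[G(x,\mathbf u)-p\gamma^{T}\big],\qquad V(x)=\sup_{\mathbf u\text{ safe}}G(x,\mathbf u).$$
We also allow *schedules*, where $p\gamma^T$ is replaced by $p_T\gamma^T$. Safe sequences pay no penalty. The maximum is attained, since the objective is upper semicontinuous on the compact space $\mathcal U^{\mathbb N}$.

We call the maximizers *optimal*. Optimal feedback controllers generate optimal sequences, so statements about all optimal sequences cover all optimal controllers. Following [1], $V_p$ is *safe* if all optimal sequences from all viable states are safe.

A trajectory that is still viable can be continued safely. Hence
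$$G(x,\mathbf u)\le V(x)+2R\gamma^t\qquad\text{for all }t<T_e. \tag{2}$$

### C. Unstable Scalar Systems

Our stronger negative results concern the systems
$$x_{t+1}=\beta x_t-u_t,\qquad\beta>1,\qquad\mathcal X_F=\mathbb R\setminus(a',b'), \tag{3}$$
where $\mathcal U\subset\mathbb R$ has at least two elements. Put $\bar u=\max\mathcal U$, $a=\min\mathcal U/(\beta-1)$, and $b=\bar u/(\beta-1)$. As part of (3), we require that $a'<a<b<b'$ and that consecutive inputs differ by at most $b-a$.

Every state of $[a,b]$ then has a successor in $[a,b]$. Outside this interval, the distance to it grows by a factor of at least $\beta$ per step. Thus $\mathcal X_V=[a,b]$. We write
$$\Lambda=\gamma\beta,\qquad s=\frac{\ln\beta}{\ln(1/\gamma)},\qquad\alpha=\frac1s,\qquad\text{so that }\gamma=\beta^{-\alpha}.$$

**Remark 1.** System (3) describes the capture point of a linear inverted pendulum walker [16] with a fixed step duration and finitely many step lengths $u$. The edge $b$ is the border of the infinite-step capture region in [1, Appendix B].

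**Assumption 1 (The edge is attractive).** There are $0<L_0\le L_1$ such that
$$L_0(y-x)\le r(y,u)-r(x,u)\le L_1(y-x)\qquad\text{for }a'\le x\le y\le b',\ u\in\mathcal U.$$
Moreover, $r(x,u)<r(b,\bar u)$ whenever $u\ne\bar u$ and $\beta x-u\in[a,b]$.

Every $C^1$ function of the state with positive derivative satisfies this assumption. It is also stable under $C^1$-small perturbations.

To define typical rewards, enumerate the functions $(x,u)\mapsto x^k\mathbf 1\{u=v\}$, for $k\in\mathbb N$ and $v\in\mathcal U$, as $g_1,g_2,\dots$, and set
$$r_\theta=r+\sum_i\theta_ig_i. \tag{4}$$
The $\theta_i$ are independent and uniform on $[-\varepsilon_i,\varepsilon_i]$. The $\varepsilon_i>0$ are arbitrary, provided that $\sum_i\varepsilon_i\|g_i\|_{C^1([a',b'])}$ is small enough to preserve Assumption 1.

## III. Problem Statement: Penalization Without a Bounded Time-to-Failure

The set of viable states from which at least one optimal sequence is safe is
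$$\mathcal A_p=\{x\in\mathcal X_V:V_p(x)=V(x)\}.$$
It grows with $p$. Even when no penalty gives an SVF, one might hope that $\mathcal A_p$ eventually fills most of the kernel.

**Problem 1.** Can the bound on the time-to-failure be weakened? If it does not hold, how large is $\mathcal A_p$, and how long do optimal controllers survive?

## IV. Main Results

### A. The Time-to-Failure Must Be Bounded

Only the unviable states that can be entered from the kernel matter. Let $\mathcal X_E=f(\mathcal X_V\times\mathcal U)\setminus\mathcal X_V$. We say that a periodic trajectory of $f$ *grazes* if it meets $\mathcal X_F$ but stays in the closure of $\mathbb R^d\setminus\mathcal X_F$.

**Theorem 1 (Necessity).** *In the setting of Section II-A, suppose that no periodic trajectory grazes. For each $\gamma\in(0,1)$, the following are equivalent:*

1. *There is $T_f<\infty$ with $T(x,\mathbf u)\le T_f$ for all $x\in\mathcal X_E$ and all $\mathbf u$.*
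2. *For every bounded reward, $V_p$ is safe for all large $p$.*
3. *For every reward that is polynomial in the state, $V_p$ is safe for some $p$.*

*Proof.* That 1 implies 2 is the argument of [1], [2]. By (2), an unsafe sequence from a viable state earns at most $V(x)+2R\gamma^{T_e-1}-p\gamma^{T_e+T_f}$. This is below $V(x)$ when $p>2R\gamma^{-T_f-1}$. Clearly, 2 implies 3.

Suppose that 1 is false. Then there are an input $v$, viable states $x^k$ with $f(x^k,v)\notin\mathcal X_V$, and sequences $\mathbf u^k$ that start with $v$ and satisfy $T(x^k,\mathbf u^k)\to\infty$. Along a subsequence, $x^k\to x$ and $\mathbf u^k\to\mathbf u$. The trajectory $(x_t)$ of $(x,\mathbf u)$ stays in the closure of $\mathbb R^d\setminus\mathcal X_F$.

If it returns to $x$, replace $\mathbf u$ and all $\mathbf u^k$ by the periodic repetition of the inputs before the first return. The resulting cycle does not graze, so $T(x^k,\mathbf u^k)\to\infty$ still holds by continuity. In either case, $x_t=x$ now implies $u_t=v$.

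Let $\Delta$ exceed the diameter of $\mathbb R^d\setminus\mathcal X_F$, and take
$$r(y,u)=-\mathbf 1\{u\ne v\}\,\big(1-|y-x|^2/\Delta^2\big)^M.$$
By dominated convergence, $\sum_t\gamma^tr(x_t,u_t)>-1/2$ for a large integer $M$. For every $p$, the penalized return of $(x^k,\mathbf u^k)$ tends to this sum. Safe sequences from $x^k$ cannot start with $v$, so $\limsup_kV(x^k)\le-1$. Hence $V_p(x^k)>V(x^k)$ for large $k$, and 3 is false. ∎

### B. Failure Is the Typical Outcome

Theorem 1 provides some bad initial states. For the systems (3), much more is true.

**Theorem 2 (Typical failure).** *Consider any system (3), any $\gamma\in(1/\beta,1)$, and any reward satisfying Assumption 1.*

1. *For every $p\ge0$, the set $\mathcal A_p$ is nowhere dense.*
2. *For almost every $\theta$, the reward $r_\theta$ makes $\bigcup_{p\ge0}\mathcal A_p$ a Lebesgue null set.*

We develop the geometry here and prove Statement 1. Statement 2 is proved in Appendix A. The hypotheses of the theorem are in force throughout this subsection.

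Each sequence $\mathbf u$ is safe from exactly one state, its *starting point*
$$\pi(\mathbf u)=\sum_{t\ge0}\beta^{-t-1}u_t.$$
Its states are then $x_t=\pi(\sigma^t\mathbf u)$, where $\sigma$ is the shift. Put $J(\mathbf u)=G(\pi(\mathbf u),\mathbf u)$. Both $\pi$ and $J$ are continuous, so $V(x)=\max\{J(\mathbf u):\pi(\mathbf u)=x\}$ is upper semicontinuous. We call the maximizers *$V$-optimal*.

The *landing point* of order $n$ is the state that the first $n$ inputs send exactly to the edge $b$:
$$\ell_n(\mathbf u)=\pi(u_0,\dots,u_{n-1},\bar u,\bar u,\dots),\qquad0\le\ell_n(\mathbf u)-\pi(\mathbf u)\le(b-a)\beta^{-n}.$$

**Lemma 1 (Moving to a landing point pays).** *For all $n\ge1$ and all $\mathbf u$,*
$$V(\ell_n(\mathbf u))\ge J(\mathbf u)+L_0\Lambda^{n-1}\big(\ell_n(\mathbf u)-\pi(\mathbf u)\big).$$

*Proof.* Compare $\mathbf u$ with $(u_0,\dots,u_{n-1},\bar u,\bar u,\dots)$. At times $t<n$, the latter has the same input and a state that is larger by $\beta^t(\ell_n(\mathbf u)-\pi(\mathbf u))$. Afterwards it collects $r(b,\bar u)$, the largest reward of any safe step. No term decreases, and the term $t=n-1$ gives the stated gain. ∎

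**Lemma 2 (Peaks).** *For every $K>0$, there is an integer $j\ge1$ with the following property. Suppose that $I=[y-\beta^{-n},y+\beta^{-n}]\subset\mathcal X_V$ and that $V\le V(y)+K\gamma^n$ on $I$. Then there is $z$ with $|z-y|\le\beta^{-n}/2$ such that*
$$V(x)\le V(z)+2K\Lambda^n(x-z)-\Lambda^n\big(\ell_{n+j}(\mathbf u)-x\big) \tag{5}$$
*for every $V$-optimal $\mathbf u$ with $x=\pi(\mathbf u)\in[z,z+\beta^{-n}/4]$.*

*Proof.* Since $\Lambda>1$, we can choose $j$ with $L_0\Lambda^{j-1}\ge2K+1$ and $(b-a)\beta^{-j}\le1/4$. Let $z$ maximize $\Phi(x)=V(x)-2K\Lambda^n|x-y|$ on $I$. From $\Phi(z)\ge\Phi(y)$, we get $|z-y|\le\beta^{-n}/2$.

For $\mathbf u$ as in the statement, $\ell=\ell_{n+j}(\mathbf u)$ lies in $I$. Lemma 1 gives
$$\Phi(z)\ge\Phi(\ell)\ge\Phi(x)+\Lambda^n(\ell-x),$$
which implies (5). ∎

Next, we remove the penalty from the problem. Let $\Omega_K$ be the set of sequences $\mathbf u$ such that
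$$J(\mathbf v)\le J(\sigma^t\mathbf u)+K|\pi(\mathbf v)-\pi(\sigma^t\mathbf u)|^\alpha\qquad\text{for all }t\ge0,\ \mathbf v\in\mathcal U^{\mathbb N}. \tag{6}$$
This set is compact and shift-invariant, and its elements are $V$-optimal. It is also closed under *splicing*: the tail of an element may be replaced by any element with the same starting point, because the two have the same value of $J$.

**Lemma 3 (Safety forces regularity).** *For every $p$, there is an integer $K$ with $\mathcal A_p\subset\pi(\Omega_K)$.*

*Proof.* Along a safe optimal trajectory, $V_p(x_t)=V(x_t)=J(\sigma^t\mathbf u)$ for all $t$, by the principle of optimality. It therefore suffices to prove $V_p(x)\ge V(y)-Kh^\alpha$ for viable $x,y$ with $h=|x-y|>0$.

Apply from $x$ a $V$-optimal sequence of $y$. The two trajectories are $\beta^th$ apart, so the time-to-failure from $x$ satisfies
$$\beta^Th\ge\min(a-a',b'-b),\qquad\beta^{T-1}h\le b'-a'.$$
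The loss relative to $V(y)$ is at most $L_1h\sum_{t<T}\Lambda^t+(R+p)\gamma^T$. Both terms are $O(h^\alpha)$, because $\Lambda=\beta^{1-\alpha}>1$ and $\gamma=\beta^{-\alpha}$. ∎

Condition (6) forbids a steep drop to the right of a peak. By (5), such a drop can be avoided only if many different landing points are nearby.

**Lemma 4 (Gaps).** *Let $K$ and $j$ be as in Lemma 2. For every $N$, there is $\delta>0$ with the following property. Suppose that $y\in\pi(\Omega_K)$ and $I=[y-\beta^{-n},y+\beta^{-n}]\subset\mathcal X_V$. If the elements of $\Omega_K$ starting in $I$ have at most $N$ different prefixes of length $n+j$, then $I\setminus\pi(\Omega_K)$ contains an interval of length $\delta\beta^{-n}$.*

*Proof.* By (6), Lemma 2 applies and provides $z$. Let $\mathbf u\in\Omega_K$ start at $x=z+h\beta^{-n}$, with $0<h\le1/4$. Then $V(z)\le V(x)+Kh^\alpha\gamma^n$ by (6). Together with (5) and $\alpha<1$, this yields
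$$h\le\beta^n\big(\ell_{n+j}(\mathbf u)-z\big)\le(3K+1)h^\alpha. \tag{7}$$
Choose $h_0=1/8$ and $h_1,\dots,h_N>0$ with $(3K+1)(2h_{i+1})^\alpha<h_i$. Consider the $N+1$ intervals $z+[h_i,2h_i]\beta^{-n}$. By (7), elements of $\Omega_K$ starting in different intervals have different landing points, and thus different prefixes. One interval therefore misses $\pi(\Omega_K)$. Take $\delta=h_N$. ∎

*Proof of Theorem 2, Statement 1.* The prefix hypothesis of Lemma 4 always holds with $N=|\mathcal U|^{n+j}$. Hence the compact set $\pi(\Omega_K)$ has empty interior, and Lemma 3 concludes. ∎

Here $N$ grows with $n$, so the gaps could be too small to matter in measure. Appendix A shows that, for typical rewards and states, $N$ stays bounded at infinitely many scales.

### C. The Penalty Sets the Lifetime

An arithmetic condition can replace the perturbation, and it gives sharp rates.

**Assumption 2 (Separation).** There is $\kappa>0$ such that, for every $n$, distinct landing points of order $n$ are at least $\kappa\beta^{-n}$ apart.

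The difference of two such points is $\beta^{-n}\sum_{t<n}(u_t-u'_t)\beta^{n-1-t}$. The assumption thus holds if $\mathcal U\subset\mathbb Z$ and $\beta$ is an integer. It also holds if $\mathcal U\subset\mathbb Z$ and $\beta$ is a Pisot number [17], because the sum is then an algebraic integer whose other conjugates are uniformly bounded.

**Theorem 3 (Lifetime).** *Consider either a system (3) under Assumptions 1 and 2 with $\gamma\in(1/\beta,1)$, or example (1) with any $\gamma\in(0,1)$. There are $c,C>0$ with the following property. Let $1\le p_0\le p_1\le\cdots$ be any schedule, and put $S_N=\sum_{t=1}^Np_t^{-s}$. Draw the initial state uniformly from $\mathcal X_V$, and apply any measurable choice of optimal sequences. Then, for all $N\ge1$,*
$$1-CS_N\le\mathbb P(T>N)\le Ce^{-cS_N}. \tag{8}$$

*Proof.* See Appendix B. ∎

## V. Consequences for Designing Penalties

### A. How Fast the Penalty Must Grow

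**Corollary 1.** *In the setting of Theorem 3, the following hold.*

1. *For a constant penalty $p\ge1$, failure is almost sure, and $\mathbb E[T]$ lies between two positive constant multiples of $p^s$.*
2. *If $\sum_tp_t^{-s}=\infty$, failure is almost sure under $\lambda p_t$ for every $\lambda\ge1$.*
3. *If $\sum_tp_t^{-s}<\infty$, then under $\lambda p_t$ the chosen sequence is safe and $V$-optimal with probability $1-O(\lambda^{-s})$.*

*Proof.* For the mean, sum the upper bound in (8) over $N$. In the other direction, use $T\ge1$ and the lower bound at $N=\lfloor p^s/(2C)\rfloor$. The other claims follow by letting $N\to\infty$. ∎

In the notation $\gamma=e^{-1/\tau}$ of [1], the exponent is $s=\tau\ln\beta$, the product of the planning horizon and the instability rate. Schedules proportional to $(1+t)^{1/s}$ still fail almost surely, while any larger power makes failure as unlikely as desired after scaling. For $\gamma$ close to one, $s$ is large, so the lifetime under a constant penalty may far exceed the length of any experiment.

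### B. Refining the Input Set Does Not Help

Theorem 2 holds however finely $\mathcal U$ samples an input interval. The interval itself behaves differently.

**Remark 2.** In (3), replace $\mathcal U$ by its convex hull. Let $\gamma\beta>1$, and let $r$ depend only on the state and satisfy Assumption 1. Then large penalties are safe.

Indeed, $\bar x_t=\min\{b,a+\beta^t(x-a)\}$ is a safe trajectory from any viable $x$. Every trajectory satisfies $x_{t+1}-a\le\beta(x_t-a)$ and $x_{t+1}-b\ge\beta(x_t-b)$. One that fails at time $T$ therefore has $x_t\le\bar x_t+(b'-b)\beta^{t-T+1}$ for $t<T$. Its return exceeds $V(x)$ by at most
$$\Big(\frac{L_1\beta(b'-b)}{\Lambda-1}+R\Big)\gamma^T,$$
and any penalty above this coefficient is safe. A guarantee for an interval of inputs thus need not carry over to any of its discretizations.

## VI. Discussion and Outlook

With finitely many inputs and no grazing cycles, a bounded time-to-failure after exit is exactly what makes penalties work for all rewards. For the unstable scalar systems and rewards studied here, dropping this bound typically leaves safety only on a null set of initial states.

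We have not proved that the perturbation in Theorem 2 can be omitted without Assumption 2, and the exceptional set of perturbations may depend on $\gamma$. The lifetime bounds for general $\beta$, and almost sure failure for nonlinear or higher-dimensional systems, also remain open. Finally, our results concern the exact model. On a finite state grid, the time-to-failure is bounded and the theorem of [1] applies, so the grid hides the effect described here.

## Appendix

### A. Proof of Theorem 2, Statement 2

Fix an integer $K$, and write $\Omega=\Omega(\theta)$ for the set $\Omega_K$ of the reward $r_\theta$. By Lemma 3, it suffices to show that $\pi(\Omega)$ is almost surely null. Note that (6) is a closed condition jointly in $(\theta,\mathbf u)$.

Let $\mu_{\mathbf u}=\sum_t\gamma^t\delta_{(x_t,u_t)}$ be the occupation measure of the safe trajectory of $\mathbf u$, and put $D_i(\mathbf u)=\int g_i\,d\mu_{\mathbf u}$. The return under $r_\theta$ is $J_\theta=J+\sum_i\theta_iD_i$. By the Weierstrass theorem, the integrals of the $g_i$ determine a signed measure on $\mathcal X_V\times\mathcal U$.

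Let $F$ be a finite set of indices, $B\subset\mathbb R^F$ a closed ball with rational center and positive rational radius, and $I$ a compact interval, possibly a point. Define $E(F,B,I)$ as the event that $B$ lies in the convex hull of
$$\{D_F(\mathbf u):\mathbf u\in\Omega(\theta),\ \pi(\mathbf u)\in I\},\qquad D_F=(D_i)_{i\in F}.$$
This event is closed, by compactness. There are countably many pairs $(F,B)$.

**Lemma 5 (Isolation).** *We have $\mathbb P(E(F,B,I))\le C_{F,B}|I|^{\alpha|F|}$.*

*Proof.* Let $B$ have radius $\varepsilon$. Suppose that $\theta$ and $\theta'$ lie in the event and agree outside $F$. We can choose $\mathbf u\in\Omega(\theta)$ and $\mathbf u'\in\Omega(\theta')$, both starting in $I$, with
$$\langle\theta'-\theta,D_F(\mathbf u)-D_F(\mathbf u')\rangle\ge2\varepsilon|\theta'-\theta|.$$
By (6),
$$J_\theta(\mathbf u')\le J_\theta(\mathbf u)+K|I|^\alpha,\qquad J_{\theta'}(\mathbf u)\le J_{\theta'}(\mathbf u')+K|I|^\alpha.$$
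Adding these bounds the same inner product by $2K|I|^\alpha$. Each slice of the event in the coordinates $F$ thus has diameter at most $K|I|^\alpha/\varepsilon$. Fubini's theorem concludes. ∎

Call a state a *tie* if it is the starting point of two elements of $\Omega$ with different first inputs. Call it *periodic* if it is the starting point of a periodic sequence. The following steps hold almost surely, with constants that may depend on $\theta$ and $K$.

*Step 1: No tie is periodic.* There are countably many periodic states. Apply Lemma 5 to each of them, with $|F|=1$ and $|I|=0$. It follows that all elements of $\Omega$ starting at the same periodic state have the same occupation measure.

Suppose that $\mathbf u,\mathbf u'\in\Omega$ start at a periodic state $x$ and that $u_0\ne u'_0$. If $\mathbf u$ returns to $x$, replace it by the periodic repetition of its first excursion. This sequence is in $\Omega$, by splicing and closedness. Now $\mu_{\mathbf u}$ has no atom at $(x,u_0')$, while $\mu_{\mathbf u'}$ has one. This is a contradiction.

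In particular, no safe trajectory visits the same tie twice.

*Step 2: Boundedly many elements of $\Omega$ start at each state.* Fix an integer $m>1/\alpha$, and let $|F|=m$. Cover $\mathcal X_V$ by $n$ equal intervals $I$. The probability that $E(F,B,I)$ holds for one of them is $O(n^{1-\alpha m})$, which tends to zero. Hence $E(F,B,\{x\})$ holds for no $x$.

Consequently, the occupation measures of the elements of $\Omega$ starting at any $x$ span an affine space of dimension less than $m$. Otherwise, $m$ of the coordinates $D_i$ would map them onto a set whose convex hull has interior.

Suppose that $\mathbf u\in\Omega$ visits ties at times $t_1<\dots<t_m$. By splicing, there are $\mathbf u^i\in\Omega$ with the same starting point that follow $\mathbf u$ before time $t_i$ and then use an input $v_i\ne u_{t_i}$. The point $(x_{t_i},v_i)$ is an atom of $\mu_{\mathbf u^i}$. By Step 1, it is not an atom of $\mu_{\mathbf u}$, nor of $\mu_{\mathbf u^k}$ for $k>i$. The $m$ differences $\mu_{\mathbf u^i}-\mu_{\mathbf u}$ are thus linearly independent, a contradiction.

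The elements of $\Omega$ starting at $x$ therefore form a tree with fewer than $m$ branchings on each path. There are at most $N_0=|\mathcal U|^m$ of them.

*Step 3: Short intervals carry few prefixes.* Let $M_n$ be the largest number of length-$n$ prefixes among elements of $\Omega$ that start in one closed interval of length $\beta^{-n}$. Fix $k\ge1$. By Step 2 and compactness, all sufficiently short intervals carry at most $N_0$ prefixes of length $k$. Each prefix maps an interval of length $\beta^{-n}$ to one of length $\beta^{-(n-k)}$. Thus $M_n\le N_0M_{n-k}$ for large $n$. Since $k$ is arbitrary, $\limsup_nM_n^{1/n}\le1$.

*Step 4: Near ties are exponentially rare.* Define the decreasing compact sets
$$P_k=\{(\mathbf u,\mathbf u')\in\Omega^2:u_0\ne u_0',\ |\pi(\mathbf u)-\pi(\mathbf u')|\le\beta^{-k}\}.$$
A pair in $\bigcap_kP_k$ starts at a tie, so its two occupation measures differ by Step 1. Hence there are an index $i$ and a rational interval $B$ lying strictly between $D_i(\mathbf u)$ and $D_i(\mathbf u')$. This is an open condition on the pair. By compactness, finitely many choices of $(i,B)$ serve all pairs in $P_k$, for all large $k$.

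Take $O(\beta^k)$ fixed intervals of length $2\beta^{-k}$ such that any two viable states at distance at most $\beta^{-k}$ lie in a common one. For each $(i,B)$, Lemma 5 bounds the expected number of these intervals satisfying $E(\{i\},B,I)$ by $O(\beta^k\gamma^k)$. By Markov's inequality and the Borel–Cantelli lemma, their number is almost surely $O(k^2\beta^k\gamma^k)$.

Each interval carries at most $2M_k$ prefixes of length $k$. Let $b_k$ be the number of length-$k$ prefixes of sequences that occur in a pair of $P_k$. With Step 3, we obtain
$$b_k\le C\beta^k\gamma^{k/2}. \tag{9}$$

*Step 5: Counting.* Fix $k_0\ge1$. Call $\mathbf u\in\Omega$ *contested at scale $n$* if some $\mathbf u'\in\Omega$ with $|\pi(\mathbf u)-\pi(\mathbf u')|\le\beta^{-n}$ differs from it at a time $t<n-k_0$. For the first such $t$, the pair $(\sigma^t\mathbf u,\sigma^t\mathbf u')$ lies in $P_{n-t}$.

Let $e_n\beta^n$ be the number of length-$n$ prefixes of $\Omega$, and put $\eta(k_0)=C\sum_{k>k_0}\gamma^{k/2}$. By (9), the number of length-$n$ prefixes of contested sequences is at most
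$$\sum_{k_0<k\le n}e_{n-k}\beta^{n-k}b_k\le\eta(k_0)\beta^n\max_{t<n}e_t. \tag{10}$$
Uncontested sequences starting in a common interval of length $\beta^{-n}$ agree before time $n-k_0$. Therefore
$$e_n\le(b-a+1)|\mathcal U|^{k_0}+\eta(k_0)\max_{t<n}e_t.$$
One choice of $k_0$ with $\eta(k_0)\le1/2$ shows that $\bar e=\sup_ne_n$ is finite.

Now let $k_0$ be arbitrary. A prefix of length $n$ confines the starting point to an interval of length $(b-a)\beta^{-n}$. By (10), the contested sequences start in a set $Y_n$ of measure at most $(b-a)\bar e\,\eta(k_0)$. By Fatou's lemma, the same bound holds for $\liminf_nY_n$.

Take $y\in\pi(\Omega)\cap(a,b)$ outside $\liminf_nY_n$. For infinitely many $n$, it is the starting point of an uncontested sequence. For those $n$, the elements of $\Omega$ starting within $\beta^{-n}$ of $y$ have at most $|\mathcal U|^{k_0+j}$ prefixes of length $n+j$. Lemma 4 then gives gaps of fixed relative size at infinitely many scales, so $y$ is not a density point of $\pi(\Omega)$.

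By the Lebesgue density theorem, $\pi(\Omega)$ has measure at most $(b-a)\bar e\,\eta(k_0)$. Letting $k_0\to\infty$ completes the proof. ∎

### B. Proof of Theorem 3

All constants below are independent of the schedule. Example (1) satisfies Assumptions 1 and 2. We first show that every interval contains states from which a slowly failing sequence is attractive.

**Lemma 6 (Cliffs).** *There are $c_0>0$ and an integer $j_0$, with $c_0\beta^{j_0}<b'-b$, such that the following holds. For every $n\ge0$ and every interval $I\subset\mathcal X_V$ of length $\beta^{-n}$, there is a sequence $\mathbf w$ with $w_t=\bar u$ for $t\ge n+j_0$. Its starting point $z$ satisfies $[z,z+c_0\beta^{-n}]\subset I$, and*
$$G(x,\mathbf w)\ge V(x)+c_0\gamma^n-R\gamma^{T(x,\mathbf w)}\qquad\text{for }z<x\le z+c_0\beta^{-n}. \tag{11}$$

*Proof for $\gamma\beta>1$.* A word of $n$ inputs with landing point $\ell$ keeps $x$ viable exactly when $x\in[\ell-(b-a)\beta^{-n},\ell]$. By Assumption 2, $I$ contains at most $2(1+1/\kappa)$ endpoints of such intervals. Hence, for a constant $j_1$ and $n'=n+j_1$, some interval $I'=[y-\beta^{-n'},y+\beta^{-n'}]\subset I$ contains none.

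All states of $I'$ admit the same words of length $n$. So, for $x\in I'$ and a constant $K$,
$$V(x)-V(y)\le L_1\beta^{-n}\sum_{t<n}\Lambda^t+2R\gamma^n\le K\gamma^{n'}.$$
Apply Lemma 2 to $I'$, put $j_0=j_1+j$, and let $\mathbf w$ be $V$-optimal from the resulting $z$. At $x=z$, inequality (5) forces $\ell_{n+j_0}(\mathbf w)=z$. Thus $w_t=\bar u$ for $t\ge n+j_0$.

For a sequence starting at $x>z$, the landing point of order $n+j_0$ exceeds $z$, and hence is at least $z+\kappa\beta^{-n-j_0}$. By (5), for $z<x\le z+\beta^{-n'}/4$,
$$V(x)\le V(z)+(2K+1)\Lambda^{n'}(x-z)-\kappa\beta^{-j}\gamma^{n'}.$$
For a small constant $c_0$, this gives $V(x)\le V(z)-c_0\gamma^n$ on the range in (11). Since $r$ is increasing, we also have $G(x,\mathbf w)\ge V(z)-R\gamma^{T(x,\mathbf w)}$. This proves (11).

*Proof for example (1).* Let $\langle y\rangle\in(0,1]$ be congruent to $y$ modulo one. Every safe trajectory from $x$ satisfies
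$$x_t\le\bar x_t(x):=\min\{2^t(x+1)-1,\langle2^tx\rangle\}.$$
The right side is itself a safe trajectory: it uses the input $-1$ until it is positive, and then stays in $(0,1]$. Thus $V(x)=\sum_t\gamma^t\bar x_t(x)$.

Put $m=n+2$. Choose $z\in2^{-m}\mathbb Z$ in $I$ whose distance from the left end of $I$ lies in $[2\cdot2^{-m},3\cdot2^{-m})$. Then $\bar x_t(z)=1$ for $t\ge m$. Let $\mathbf w$ generate this trajectory.

From $x=z+h$, with $0<h\le2^{-m-1}$, the sequence $\mathbf w$ produces the states $\bar x_t(z)+2^th\ge\bar x_t(x)$. At time $m<T$, the difference is at least one, since $\bar x_m(x)\le2^mh$. So (11) holds with $j_0=2$ and $c_0=\min(1/8,\gamma^2)$. ∎

*The lower bound in (8).* By Assumption 2, there are $O(\beta^t)$ landing points of order $t$. Hence, for all $t\ge1$ and $\epsilon>0$,
$$\mathbb P\big(\text{some word of length }t\text{ brings }x\text{ within }\epsilon\text{ of }\{a,b\}\big)\le C\epsilon. \tag{12}$$
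Suppose that an optimal trajectory exits at time $t$, at distance $\epsilon$ from $\mathcal X_V$. Let $\Delta=\max(a-a',b'-b,\bar u-\min\mathcal U)$, so that $\epsilon\le\Delta$. The distance grows by a factor of at least $\beta$ per step, and thus
$$T-t\le1+\log_\beta(\Delta/\epsilon). \tag{13}$$
Optimality and (2) give $p_T\gamma^T\le2R\gamma^{t-1}$. With (13) and $p_T\ge p_t$, this yields $\epsilon\le Cp_t^{-s}$. By (12), $\mathbb P(T_e=t)\le Cp_t^{-s}$. Summing over $t\le N$ proves the lower bound.

*The upper bound in (8).* In Lemma 6, take $x=z+h\beta^{-n}$ with $0<h\le c_0$. Then $T(x,\mathbf w)$ is the least integer $T$ with $h\beta^{T-n}\ge b'-b$. Therefore
$$\gamma^T\le\gamma^n\big(h/(b'-b)\big)^\alpha.$$
If $h\ge\beta^{-n}/2$, we also have $T\le2n+n_1$ for a constant integer $n_1\ge1$.

Choose $0<c_1\le\min(c_0,1)$ with $(R+1)(c_1/(b'-b))^\alpha\le c_0/2$, and set $\delta_n=c_1p_{2n+n_1}^{-s}$. If $\delta_n\ge\beta^{-n}$ and $h\in[\delta_n/2,\delta_n]$, then $(R+p_T)\gamma^T\le c_0\gamma^n/2$. By (11), the penalized value at $x$ is at least $V(x)+c_0\gamma^n/2$. Fix an integer $n_2\ge0$ with $2R\gamma^{n_2}<c_0/2$. By (2), every optimal sequence from $x$ has $T_e\le n+n_2$.

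Choose an integer $q$ with $\rho=\beta^{-q}\le\min(1/6,(b-a)/2)$. For $i\ge1$, put $\omega_i=\delta_{qi}/2$ if $\delta_{qi}\ge\rho^i$, and $\omega_i=0$ otherwise. Note that $\omega_i\le1/2$. We have shown that every interval of length $\rho^i$ in $\mathcal X_V$ contains a *hole* of length $\omega_i\rho^i$, on which $T_e\le qi+n_2$.

We remove holes one scale at a time, starting from $Z_1=\mathcal X_V$. Suppose that $Z_i$ is a union of at most $k_i$ intervals of total length $\nu_i$, with $k_i\rho^i\le\nu_i/2$. This holds for $i=1$.

A maximal packing of $Z_i$ by intervals of length $\rho^i$, placed end to end in each component, has between $\nu_i\rho^{-i}/2$ and $\nu_i\rho^{-i}$ members. Remove one hole from each to obtain $Z_{i+1}$. Then
$$\nu_i/2\le\nu_{i+1}\le(1-\omega_i/2)\nu_i,\qquad k_{i+1}\rho^{i+1}\le\tfrac32\rho\,\nu_i\le\nu_{i+1}/2.$$
The induction therefore continues, and for every $k\ge1$,
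$$\mathbb P(T_e>qk+n_2)\le\exp\Big(-\frac12\sum_{i\le k}\omega_i\Big).$$

Take $k=\lfloor(N/2-n_2)/q\rfloor$; bounded values of $N$ are absorbed in the constant $C$. We have $\omega_i\ge(\delta_{qi}-\rho^i)/2$, and the sequence $p_t^{-s}\le1$ is nonincreasing. Hence $\sum_{i\le k}\omega_i\ge cS_N-C$, and $\mathbb P(T_e>N/2)\le Ce^{-cS_N}$.

Finally, if $T_e\le N/2$ and $T>N$, then (13) bounds the distance at exit by $\Delta\beta^{1-N/2}$. By (12), this has probability at most $CN\beta^{-N/2}$. Since $S_N\le N$, this is also at most $Ce^{-cS_N}$ after adjusting the constants. ∎
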